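# An $n^{3/2}$ Error Floor for Global Minimizers of $\ell_1$ Low-Rank Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many restoration models add a singular value penalty to an $\ell_1$ data term, and much effort has gone into penalties that outperform the nuclear norm. We bound what this effort can achieve. Consider an $n\times n$ image with intensities in $[1/4,3/4]$, total variation $O(n)$, and an oblique step edge of length proportional to $n$. It is observed with fixed rates of random missing pixels and salt-and-pepper noise. We prove that, with probability tending to one, every global minimizer has $\ell_1$ error $\Omega(n^{3/2})$, simultaneously for all penalties that are nondecreasing in the singular values. The nuclear norm attains this order, while a blockwise median has error $O(n\log^2 n)$. We prove the same floor for the squared error in two narrower classes: unconstrained models with a concave separable penalty, and the reweighted nuclear norm with fixed $p<1$ under any rank bound. The results include tensor models based on the discrete cosine transform. An example shows that local minimizers can be far more accurate than global ones.

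**Index Terms**—Image restoration, low-rank recovery, reweighted nuclear norm, tensor nuclear norm, impulse noise, lower bounds.

## I. INTRODUCTION

Low-rank recovery is a standard approach to restoring images with missing and corrupted pixels. Its basic form combines an $\ell_1$ data term with the nuclear norm [2]. Later models change the penalty, using weights [3], concave functions of the singular values [4], or tensor singular values [5]. Chen, Jiang, Liu, and Haardt [1] combine these ideas. They factorize a reweighted nuclear norm with exponent $0<p\le1$ for matrices and tensors, and report that $p\approx0.5$ restores natural images better than $p=1$.

The same paper remarks that a low-rank prior must trade robustness to outliers against image detail, and it adds a deep image prior for this reason. The remark is not proved there. Related experiments show robust principal component analysis (RPCA) performing poorly on images with impulse noise [6], and the rank of an image is well known to depend on its orientation [7]. These observations leave open how large the trade-off is and whether a better penalty could remove it.

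The closest lower bound that we know is due to Shah *et al.* [8, Thm. 2]. For stochastically transitive matrices with Bernoulli noise, they show that singular value soft-thresholding has worst-case squared error $\Omega(n^{3/2})$ for every threshold. That estimator keeps the singular vectors of the data. A minimizer with an $\ell_1$ data term does not, and it can remove outliers exactly [2], so a different argument is needed. Y. Chen [9, Thm. 3] gives a barrier to exact low-rank plus sparse decomposition in polynomial time, conditional on the planted clique conjecture. Recent positive results for nonconvex models concern oracle rates under dense noise [10] and optimality certificates for the true low-rank matrix [11]. None of these results bounds the restoration error from below over all penalties.

This paper gives such a bound for every *cartoon image* in the sense of Definition 1, that is, a mid-gray image with total variation $O(n)$ and a long oblique step edge. The noise rates and the number of channels are fixed, and $n\to\infty$. The contributions are the following.

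1) Every global or nearly global minimizer of an $\ell_1$ model with a monotone singular value penalty has absolute error $\Omega(n^{3/2})$. The penalty may be nonconvex or discontinuous, may include a rank bound, and may be chosen with knowledge of the true image.

2) Global minimizers have squared error $\Omega(n^{3/2})$ for every unconstrained concave separable penalty. The same holds for the reweighted penalty of [1] with fixed $p<1$ and any rank bound.

3) The nuclear norm has absolute error $O(n^{3/2})$. On each cartoon image, therefore, no monotone penalty improves on it by more than a constant factor. For fully observed images with identical channels, the two bounds also match in the outlier rate and the number of channels.

4) An upsampling generator achieves error $O(n\log^2n)$, so the floor comes from the model and not from the data. On a finely stepped edge, the true image can be a strict local minimizer although all global minimizers have error $\Omega(n^{3/2})$.

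Section II defines the images and models. Section III states the lower bounds, and Section IV examines their tightness. Section V concludes. All proofs are in the Supplementary Material that follows.

*Notations*—Calligraphic letters denote tensors in $\mathbb R^{n\times n\times n_3}$, and bold letters denote matrices. A single channel image has $n_3=1$. The matrix $\bar{\mathbf X}^{(l)}$ is the $l$th frontal slice of the orthonormal discrete cosine transform (DCT) of $\mathcal X$ along mode 3, so $\bar{\mathbf X}^{(1)}/\sqrt{n_3}$ is the channel mean. The singular values of all these slices form one list $\sigma_1(\mathcal X)\ge\sigma_2(\mathcal X)\ge\cdots$, whose sum is $\|\mathcal X\|_*$. The tubal rank is $\operatorname{rank}_t(\mathcal X)=\max_l\operatorname{rank}\bar{\mathbf X}^{(l)}$. The norms $\|\cdot\|_1$, $\|\cdot\|_2=\|\cdot\|_F$, and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm. A matrix multiplies a tensor channel by channel, which commutes with the DCT. Finally, $\mathbf U_d$ is the $d\times d$ matrix with ones on and above the diagonal and zeros below it.

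## II. PROBLEM FORMULATION

### A. Images and Observations

Let $n$ be a power of two. The total variation $\operatorname{TV}(\mathcal T)$ is the sum, over all channels, of the absolute differences between horizontally or vertically adjacent pixels.

**Definition 1:** For $K\ge1$, a tensor $\mathcal T\in[1/4,3/4]^{n\times n\times n_3}$ is a *$K$-cartoon* if:

- (I1) $\operatorname{TV}(\mathcal T)\le Kn_3n$;
- (I2) its channel mean has a $d\times d$ submatrix that, after reordering rows and columns, equals $a\mathbf 1\mathbf 1^T+\gamma\mathbf U_d$ with $d\ge n/K$ and $|\gamma|\ge1/K$.

The diagonal edge $\frac14\mathbf 1\mathbf 1^T+\frac12\mathbf U_n$ is a $2$-cartoon. For a suitable constant $K$, so is a two-tone disc of radius $n/4$. Condition (I2) asks for only one such edge somewhere in the image.

Fix a sampling rate $0<q\le1$ and an outlier rate $0<\rho\le1/2$, and put
$$
\alpha=q\rho,\qquad \beta=q(1-\rho).
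$$
Independently, each entry is missing with probability $1-q$, clean with probability $\beta$, and a positive or negative outlier with probability $\alpha/2$ each. Let $\mathcal M$ indicate the observed entries and $\mathcal C$ the clean ones. Let $\mathcal S$ hold the outlier signs, with zeros elsewhere. On the observed entries,
$$
\mathcal Y=\mathcal T+\mathcal S\odot\mathcal A, \tag{1}
$$
where the amplitudes in $\mathcal A$ are arbitrary numbers of size at least $1/4$, taken positive. Salt-and-pepper noise, which sets an entry to $0$ or $1$, is a special case.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with $K,\rho,q,n_3$ fixed. The events we use depend only on $\mathcal C$ and $\mathcal S$. Each conclusion therefore holds simultaneously for all admissible images, amplitudes, and penalties.

### B. Low-Rank Restoration Models

We study
$$
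\min_{\mathcal X}\ J(\mathcal X)=R(\mathcal X)+L(\mathcal X),\qquad L(\mathcal X)=\|\mathcal M\odot(\mathcal X-\mathcal Y)\|_1. \tag{2}
$$

**Definition 2:** Write $\mathcal Z\trianglelefteq\mathcal X$ if $\sigma_j(\mathcal Z)\le\sigma_j(\mathcal X)$ for all $j$ and $\operatorname{rank}_t(\mathcal Z)\le\operatorname{rank}_t(\mathcal X)$. A penalty $R$ with values in $[0,\infty]$, not identically infinite, is *monotone* if $\mathcal Z\trianglelefteq\mathcal X$ implies $R(\mathcal Z)\le R(\mathcal X)$.

For matrices, this covers every nonnegative nondecreasing function of the singular values. Examples are weighted and truncated nuclear norms, Schatten quasi-norms, and the rank. For tensors, it covers in particular
$$
F(\mathcal X)=\sum_j f(\sigma_j(\mathcal X)) \tag{3}
$$
for every nondecreasing $f\ge0$, with or without a constraint $\operatorname{rank}_t(\mathcal X)\le r$.

The reweighted nuclear norm of [1], with its constant factors absorbed in $\lambda$, is (3) with
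$$
f(s)=\lambda s(s+\varepsilon)^{p-1},\qquad \lambda\ge0,\quad 0<\varepsilon\le1. \tag{4}
$$
This function is concave and nondecreasing for $0\le p\le1$. The RLMF and RLTF methods of [1] are designed to solve (2) with this penalty and a rank bound $r$. We analyze that problem directly, so our results apply to any reformulation with the same global minimizers.

We will compare minimizers with blockwise constant images. For a power of two $b\le n$, let $\mathbf P_b$ average a vector over consecutive blocks of length $b$. It is an orthogonal projection of rank $n/b$. Put
$$
\mathbf Q_b=\mathbf I-\mathbf P_b,\qquad \mathcal X_b=\mathbf P_b\mathcal X\mathbf P_b,\qquad \mathcal X_b^\perp=\mathbf Q_b\mathcal X\mathbf Q_b .
$$
Averaging does not increase $\|\cdot\|_1$, and an entry differs from the mean of its segment by at most the variation on that segment. Since $\mathcal T-\mathcal T_b=\mathbf Q_b\mathcal T+\mathbf P_b\mathcal T\mathbf Q_b$, condition (I1) gives
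$$
e_b:=\|\mathcal T-\mathcal T_b\|_1\le b\operatorname{TV}(\mathcal T)\le Kn_3nb. \tag{5}
$$

## III. LOWER BOUNDS FOR LOW-RANK RESTORATION

### A. Absolute Error for All Monotone Penalties

**Theorem 1:** There is a constant $c_K>0$, depending only on $K$, with the following property. Let $\mathcal T$ be a $K$-cartoon observed as in (1), and put
$$
E=c_K\sqrt{\rho q\,n_3}\;n^{3/2}.
$$
Then, w.h.p., for every $\mathcal X$ with $\|\mathcal X-\mathcal T\|_1\le E$ there is a $\mathcal Z\trianglelefteq\mathcal X$ with $L(\mathcal Z)\le L(\mathcal X)-E$.

Consequently, for every monotone $R$, every $\mathcal X$ with $J(\mathcal X)<\inf J+E$ satisfies
$$
\|\mathcal X-\mathcal T\|_1>E .
$$

*Proof:* See Supplement C. ∎

This is the order of error caused by erasing a band of width $\sqrt{\rho qn/n_3}$ around the edge, although the theorem does not say where the error lies.

The proof moves singular values from the edge to the noise. An accurate restoration has $k$ singular values of size at least of order $n/k$ beyond its first $k$. Discarding them, by passing to blocks of width $n/k$, costs $O(n^2/k)$ in the data term. Spending them on rows of outliers gains an amount of order $n^{3/2}$. The exchange is profitable once $k$ is a large multiple of $\sqrt n$.

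The first lemma provides these singular values. It is a singular value analogue of the rigidity of the triangular matrix [12].

**Lemma 1:** Let $\mathcal T$ satisfy (I2), let $c_0=2^{-10}K^{-4}$, and let $1\le j\le c_0n$ be an integer. If
$$
\min\{\|\mathcal X-\mathcal T\|_1,\ \|\mathcal X-\mathcal T\|_F^2\}\le c_0n_3n^2/j,
$$
then $\sigma_j(\bar{\mathbf X}^{(1)})\ge c_0\sqrt{n_3}\,n/j$.

Since $R$ may be discontinuous, the exchange must not increase any singular value, even slightly. The second lemma ensures this at negligible cost.

**Lemma 2:** Let $k=n/b$, $s>0$, and $\mathbf A=\mathbf P_b\mathbf A\mathbf P_b$. Suppose that $\mathbf N\mathbf P_b=\mathbf 0$, that $\|\mathbf N\|\le s$, and that $\mathbf N$ is supported on $m$ rows lying in different blocks. Let $\tau_1\ge\tau_2\ge\cdots$ consist of $\sigma_1(\mathbf A),\dots,\sigma_k(\mathbf A)$, $m$ copies of $2s$, and zeros. Then some matrix $\mathbf Z$ satisfies
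$$
\sigma_j(\mathbf Z)\le\tau_j\ \text{ for all }j,\qquad \|\mathbf Z-\mathbf A-\mathbf N\|_F\le\sqrt k\,s/b .
$$

*Proofs:* See Supplement B. ∎

### B. Squared Error for Concave Penalties

A large absolute error could consist of many tiny errors that hardly affect the peak signal-to-noise ratio (PSNR). The next theorem excludes this for the usual penalties.

**Theorem 2:** Let $\mathcal T$ be a $K$-cartoon observed as in (1). Consider minimizing $F+L$ in either of the following settings.

- (a) The function $f$ is concave and nondecreasing with $f(0)=0$, and there is no constraint.
- (b) The function $f$ is (4) with a fixed $0\le p<1$. The constraints are $\operatorname{rank}_t(\mathcal X)\le r$ and $\mathcal X\in\mathbb F$, where $r$ is arbitrary and $\mathbb F$ is any set containing $[1/8,7/8]^{n\times n\times n_3}$.

Then, w.h.p., every global minimizer satisfies
$$
\|\mathcal X-\mathcal T\|_F^2\ge\eta\,n^{3/2}.
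$$
Here $\eta>0$ depends only on $K,\rho,q,n_3$ and, in case (b), on $p$.

*Proof:* See Supplement E. ∎

Case (a) includes the nuclear norm and the Schatten-$p$, logarithmic, capped, MCP, and SCAD penalties. In both cases, the PSNR of the minimizer is at most $5\log_{10}n+O(1)$ dB. Here the PSNR is computed over all entries, whereas the grayscale experiments in [1] use only the missing ones.

## IV. TIGHTNESS ANALYSIS

### A. The Nuclear Norm Attains the Floor

Put $\omega=8\sqrt{(1-\beta)n}$. The next lemma is used both in Theorem 2 and in the upper bounds. Its proof uses symmetrization and contraction, as is standard for Lipschitz losses with nuclear norm penalties [13].

**Lemma 3:** Let $b=b(n)$ be a power of two with $b\le n$ and $b/\log n\to\infty$. Under (1), w.h.p., all $\mathcal T$ and $\mathcal X$ satisfy
$$
L(\mathcal X)\ge L(\mathcal T)-e_b+\frac\beta2\|\mathcal X-\mathcal T_b\|_1-\omega\|\mathcal X_b^\perp\|_* .
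$$

*Proof:* See Supplement D. ∎

**Theorem 3:** Let $\mathcal T\in[0,1]^{n\times n\times n_3}$ satisfy (I1) and be observed as in (1). Put $\chi=1/\sqrt{n_3}$ if its channels are identical, and $\chi=\sqrt{n_3}$ otherwise. Then, w.h.p., every minimizer of $\omega\|\mathcal X\|_*+L(\mathcal X)$, with or without the constraint $\mathcal X\in[0,1]^{n\times n\times n_3}$, satisfies
$$
\|\mathcal X-\mathcal T\|_1\le576\,K\beta^{-2}\chi n_3\sqrt{1-\beta}\;n^{3/2}.
$$
With the constraint, or after clipping to $[0,1]$, the same bound holds for the squared error.

*Proof:* See Supplement F. ∎

Take a $K$-cartoon with identical channels and $q=1$. Theorems 1 and 3 show that the best absolute error over all monotone penalties is of order
$$
\sqrt{\rho\,n_3}\;n^{3/2},
$$
with constants depending only on $K$. Per entry, this is $\sqrt{\rho/(n_3n)}$. Compared with restoring each channel separately, the tensor model thus gains a factor of order exactly $\sqrt{n_3}$ on these images.

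### B. Generator Priors

The RMFD and RTFD models of [1] minimize $F+L$ over the range of a network. Their global minimizers depend on the network only through this range.

**Corollary 1:** Let $\mathcal T$ be a $K$-cartoon observed as in (1). The following hold w.h.p.

1) If the range of the generator contains $[1/8,7/8]^{n\times n\times n_3}$ and $f$ is (4) with fixed $0\le p<1$, then every global minimizer of $F+L$ over that range has squared error at least $\eta n^{3/2}$.

2) Let $b$ be the power of two in $[\log^2n,2\log^2n)$, and let the generator be nearest-neighbor upsampling by the factor $b$. Every minimizer of $L$ over its range, that is, every blockwise median, has absolute error at most $10K\beta^{-1}n_3\,n\log^2n$.

*Proof:* See Supplement F. ∎

After clipping, the blockwise median has PSNR at least $10\log_{10}n-O(\log\log n)$ dB. Its leading term is twice the limit in Theorem 2. For fixed $p<1$, a deep prior can pass that limit only by excluding some images from its range or by not being optimized globally. We do not determine whether the network in [1] meets the range condition.

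### C. Local Minimizers

**Proposition 1:** Let $n_3=1$, let $b$ be as in Corollary 1, and observe the staircase
$$
[\mathbf T']_{ij}=\tfrac14+\tfrac12\,\mathbb 1\{\lceil i/b\rceil\le\lceil j/b\rceil\}
$$
as in (1). Use (4) with $0\le p\le1$ and $\lambda\le\beta b/4$, and the rank bound $r=n/b$. Then, w.h.p., $\mathbf T'$ is a strict local minimizer of $F+L$, while every global minimizer has absolute error $\Omega(n^{3/2})$.

*Proof:* See Supplement F. ∎

Our bounds therefore limit the models, and need not limit every local algorithm applied to them. Table I collects the results.

**TABLE I.** Errors of global minimizers on a $K$-cartoon, w.h.p.

| Model | Absolute error | Squared error |
|---|---|---|
| Any monotone penalty | $\Omega(n^{3/2})$ | not determined |
| Concave separable, unconstrained | $\Omega(n^{3/2})$ | $\Omega(n^{3/2})$ |
| Reweighted, fixed $p<1$, any rank bound | $\Omega(n^{3/2})$ | $\Omega(n^{3/2})$ |
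| Nuclear norm with weight $\omega$ | $\Theta(n^{3/2})$ | $O(n^{3/2})$ after clipping |
| Blockwise median | $O(n\log^2n)$ | $O(n\log^2n)$ after clipping |

## V. CONCLUSION

On cartoon images with random impulse noise, the trade-off described in [1] has size $n^{3/2}$ in absolute error. No monotone singular value penalty gives global minimizers of a smaller order, and the nuclear norm already attains this one. The results are asymptotic and the constants are not optimized, so they are compatible with the gains from reweighting measured at fixed image sizes. Whether the squared error floor holds for every monotone penalty remains open.

## SUPPLEMENTARY MATERIAL

### A. Standard Facts

We use the following results.

**(F1)** [14] Weyl's inequality $\sigma_{i+j-1}(\mathbf A+\mathbf B)\le\sigma_i(\mathbf A)+\sigma_j(\mathbf B)$ holds, and multiplication by a contraction increases no singular value. Also $\sum_j|\sigma_j(\mathbf A)-\sigma_j(\mathbf B)|\le\|\mathbf A-\mathbf B\|_*$. For complementary orthogonal projections, $\|\mathbf A\|_*\ge\|\mathbf{PAP}\|_*+\|\mathbf{QAQ}\|_*$.

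**(F2)** (Rotfel'd; see [14].) If $f$ is concave and nondecreasing with $f(0)=0$, then $\sum_jf(\sigma_j(\cdot))$ is subadditive on matrices. Hence $F$ is subadditive on tensors.

**(F3)** [16] A convex $\kappa$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $\kappa^2$.

**(F4)** (Contraction principle [16].) For independent uniform signs $\xi_i$ and a bounded set of vectors $\mathbf x$, we have $\mathbb E\sup_{\mathbf x}\sum_i\xi_i|x_i|\le\mathbb E\sup_{\mathbf x}\sum_i\xi_ix_i$.

**(F5)** [15] If an $n\times n$ matrix $\mathbf G$ has i.i.d. entries from a fixed bounded centered law of variance $v$, then $\|\mathbf G\|/\sqrt n\to2\sqrt v$ in probability. By (F3), the convergence also holds in mean.

The loss $L$ is $1$-Lipschitz for $\|\cdot\|_1$. For a set $I$ of rows, let $\mathcal S_I$ equal $\mathcal S$ on those rows in every channel, and zero elsewhere. All amplitudes are at least $1/4$, so
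$$
L(\mathcal T+t\mathcal S_I)=L(\mathcal T)-t\|\mathcal S_I\|_1\qquad(0\le t\le1/4). \tag{6}
$$
By Hoeffding's inequality and a union bound, w.h.p. every row of every channel has at least $2\alpha n/3$ outliers. On this event,
$$
\|\mathcal S_I\|_1\ge\tfrac23\alpha n\,n_3|I|\quad\text{for all }I. \tag{7}
$$

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathbf X^\circ$ and $\mathbf T^\circ$ be the channel means. By Jensen's inequality, $\|\mathbf X^\circ-\mathbf T^\circ\|_\theta^\theta\le c_0n^2/j$ for some $\theta\in\{1,2\}$.

Since $4j\le d$, the integer $v=\lfloor d/(4j)\rfloor$ is at least $n/(8Kj)$. In the ordering of (I2), take $4j$ consecutive index intervals of length $v$. Use the odd-numbered intervals as row groups and the even-numbered ones as column groups. Averaging $\mathbf X^\circ$ over these groups gives a $2j\times2j$ matrix
$$
\tilde{\mathbf X}=a\mathbf 1\mathbf 1^T+\gamma\mathbf U_{2j}+\mathbf H,\qquad \|\mathbf H\|_\theta^\theta\le\frac{c_0n^2}{jv^2}\le64K^2c_0\,j=\frac{j}{16K^2}.
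$$
For $\theta\in\{1,2\}$ we have $j\sigma_j(\mathbf H)^\theta\le\|\mathbf H\|_\theta^\theta$. Hence $\sigma_j(\mathbf H)\le1/(4K)$.

The inverse of $\mathbf U_{2j}$ is bidiagonal with entries $\pm1$, so $\sigma_{2j}(\mathbf U_{2j})\ge1/2$. Two applications of Weyl's inequality give
$$
\sigma_j(\tilde{\mathbf X})+\sigma_j(\mathbf H)\ge\sigma_{2j-1}(a\mathbf 1\mathbf 1^T+\gamma\mathbf U_{2j})\ge\frac1{2K}.
$$
Finally, $v\tilde{\mathbf X}$ is obtained by multiplying $\mathbf X^\circ$ on both sides by contractions, formed from the normalized indicators of the groups. Thus
$$
\sigma_j(\mathbf X^\circ)\ge\frac v{4K}\ge\frac n{32K^2j}\ge\frac{c_0n}j.\qquad∎
$$

*Proof of Lemma 2.* Write $\mathbf P=\mathbf P_b$, $\mathbf Q=\mathbf Q_b$, and $\mathbf W=\mathbf A+\mathbf N$. Let $\boldsymbol\Pi$ be the coordinate projection onto the $m$ rows. Since $\mathbf A\mathbf N^T=\mathbf 0$,
$$
\mathbf W\mathbf W^T=\mathbf A\mathbf A^T+\mathbf N\mathbf N^T\preceq\mathbf A\mathbf A^T+s^2\boldsymbol\Pi .
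$$
Moreover,
$$
2\mathbf P\boldsymbol\Pi\mathbf P+2\mathbf Q\boldsymbol\Pi\mathbf Q-\boldsymbol\Pi=(\mathbf P-\mathbf Q)\boldsymbol\Pi(\mathbf P-\mathbf Q)\succeq\mathbf 0 .
$$
The rows lie in different blocks, so $\mathbf P\boldsymbol\Pi\mathbf P\preceq\mathbf P/b$. Therefore
$$
\mathbf W\mathbf W^T\preceq\Big(\mathbf A\mathbf A^T+\frac{2s^2}{b}\mathbf P\Big)+2s^2\mathbf Q,
$$
and the two terms on the right act on orthogonal subspaces. With $\mu_j=\max\{\sigma_j(\mathbf A),2s\}$, this gives
$$
\sigma_j(\mathbf W)\le\sqrt{\mu_j^2+2s^2/b}\le\mu_j+\frac{s}{2b}.
$$

Since $\operatorname{rank}\mathbf N\le m$, we also have $\sigma_j(\mathbf W)\le\sigma_{j-m}(\mathbf A)$, where $\sigma_i=\infty$ for $i\le0$. The merged list satisfies $\tau_j=\min\{\mu_j,\sigma_{j-m}(\mathbf A)\}$. Hence $\sigma_j(\mathbf W)\le\tau_j+s/(2b)$.

Define $\mathbf Z$ by replacing $\sigma_j(\mathbf W)$ with $\min\{\sigma_j(\mathbf W),\tau_j\}$ in the singular value decomposition of $\mathbf W$. At most $k+m\le2k$ values change, each by at most $s/(2b)$. ∎

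### C. Proof of Theorem 1

Put
$$
G=\sqrt{\alpha n_3}\,n^{3/2},\qquad \delta=\frac{c_0}{100K},\qquad c_K=\frac{c_0\delta}4,
$$
so that $E=c_KG$. Let $b$ be the power of two with $\delta G/2<n_3nb\le\delta G$, and set
$$
k=\frac nb,\qquad m=\Big\lfloor\frac{k}{n_3}\Big\rfloor,\qquad s=\frac{c_0\sqrt{n_3}\,b}{4},\qquad t=\frac{s}{3\sqrt{\alpha n}} .
$$
Then $b$, $k$, and $m$ are of order $\sqrt n$, and $t\le c_0\delta/12<1/4$. Let $I$ consist of the first row of each of the first $m$ blocks.

*Step 1: the random event.* W.h.p.,
$$
\max_l\|\bar{\mathbf S}^{(l)}\|\le3\sqrt{\alpha n},\qquad \|\mathcal S_I\|_1\ge\frac{\alpha nk}2,\qquad \|\mathcal S_I\mathbf P_b\|_1\le n^{4/3}. \tag{8}
$$
The first bound follows from (F5), since each DCT slice has bounded i.i.d. centered entries of variance $\alpha$. The second follows from (7). For the third, each of the at most $kn$ relevant entries is an average of $b$ independent centered variables bounded by one. The expected norm is thus at most $kn/\sqrt b=O(n^{5/4})$, and Markov's inequality applies.

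*Step 2: the competitor.* Let $\|\mathcal X-\mathcal T\|_1\le E$. Since $E\le c_0n_3nb/2$, Lemma 1 with $j=2k$ gives
$$
\sigma_{2k}(\bar{\mathbf X}^{(1)})\ge2s. \tag{9}
$$
For each $l$, apply Lemma 2 to
$$
\mathbf A=\mathbf P_b\bar{\mathbf X}^{(l)}\mathbf P_b,\qquad \mathbf N=t\,\bar{\mathbf S}_I^{(l)}\mathbf Q_b,
$$
where $\|\mathbf N\|\le s$ by (8). Use the resulting matrices as the DCT slices of $\mathcal Z$. By orthogonality of the DCT and the Cauchy–Schwarz inequality,
$$
\|\mathcal Z-\mathcal X_b-t\mathcal S_I\|_1\le\|\mathcal S_I\mathbf P_b\|_1+n_3n\sqrt k\,s/b=o(n^{3/2}), \tag{10}
$$
uniformly in $\mathcal X$.

*Step 3: domination.* By Lemma 2, the singular values of $\mathcal Z$ are dominated by a list with two parts.

- The first part consists of $\sigma_j(\mathbf P_b\bar{\mathbf X}^{(l)}\mathbf P_b)$ for $j\le k$ and all $l$. Each is at most $\sigma_j(\bar{\mathbf X}^{(l)})$.
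- The second part consists of $mn_3\le k$ copies of $2s$. By (9), they are dominated by the values $\sigma_{k+1}(\bar{\mathbf X}^{(1)}),\dots,\sigma_{2k}(\bar{\mathbf X}^{(1)})$, which the first part did not use.

Also $\operatorname{rank}_t(\mathcal Z)\le2k\le\operatorname{rank}\bar{\mathbf X}^{(1)}$. Hence $\mathcal Z\trianglelefteq\mathcal X$.

*Step 4: the loss.* By (5), $\|\mathcal X_b-\mathcal T\|_1\le E+K\delta G$. By (8),
$$
t\|\mathcal S_I\|_1\ge\frac{sk\sqrt{\alpha n}}6=\frac{c_0G}{24}.
$$
Combining these with (6), (10), and $L(\mathcal T)\le L(\mathcal X)+E$ gives
$$
L(\mathcal Z)-L(\mathcal X)\le\Big(-\frac{c_0}{24}+\frac{c_0}{100}+2c_K+o(1)\Big)G\le-E
$$
for large $n$, because $c_K\le c_0/400$.

For a monotone $R$ with $R(\mathcal X)<\infty$, it follows that $\inf J\le J(\mathcal Z)\le J(\mathcal X)-E$. This proves the second assertion. ∎

### D. Proof of Lemma 3

Considering the clean entries and the outliers separately, every $\mathcal D$ satisfies
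$$
L(\mathcal T+\mathcal D)-L(\mathcal T)\ge\langle\mathcal C,|\mathcal D|\rangle-\langle\mathcal S,\mathcal D\rangle. \tag{11}
$$
Define
$$
\nu(\mathcal D)=\frac\beta2\|\mathcal D\|_1+\omega\|\mathcal D_b^\perp\|_*,\qquad
\nu'(\mathcal G)=\frac2\beta\|\mathcal G-\mathcal G_b^\perp\|_\infty+\frac1\omega\max_l\|\bar{\mathbf G}^{(l)}\| .
$$
The identity $\langle\mathcal G,\mathcal D\rangle=\langle\mathcal G-\mathcal G_b^\perp,\mathcal D\rangle+\langle\mathcal G,\mathcal D_b^\perp\rangle$ shows that $\langle\mathcal G,\mathcal D\rangle\le\nu'(\mathcal G)\nu(\mathcal D)$.

Suppose that $\mathcal G$ has i.i.d. entries from a fixed centered law on $[-1,1]$ with variance at most $2(1-\beta)$. Each entry of
$$
\mathcal G-\mathcal G_b^\perp=\mathbf P_b\mathcal G+\mathcal G\mathbf P_b-\mathbf P_b\mathcal G\mathbf P_b
$$
is a signed sum of three averages, each of at least $b$ independent variables. By Hoeffding's inequality, the expected maximum is $O(\sqrt{\log n/b})=o(1)$. With (F5), this shows that $\nu'(\mathcal G)$ converges in mean to a constant at most $2\sqrt2/8<0.36$. In particular, $\nu'(\mathcal S)\le1/2$ w.h.p., since $\alpha\le1-\beta$.

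Next, let
$$
\Psi=\sup_{\nu(\mathcal D)\le1}\big(\beta\|\mathcal D\|_1-\langle\mathcal C,|\mathcal D|\rangle\big).
$$
Take $\mathcal G=\mathcal C'-\mathcal C$, where $\mathcal C'$ is an independent copy of $\mathcal C$. Its entries are symmetric with variance $2\beta(1-\beta)$. Jensen's inequality, followed by (F4) conditionally on $|\mathcal G|$, gives
$$
\mathbb E\Psi\le\mathbb E\sup_{\nu(\mathcal D)\le1}\langle\mathcal G,|\mathcal D|\rangle\le\mathbb E\sup_{\nu(\mathcal D)\le1}\langle\mathcal G,\mathcal D\rangle\le\mathbb E\nu'(\mathcal G)\le0.36
$$
for large $n$.

If $\mathcal D$ has one entry equal to $1$ and all others zero, then $\|\mathcal D-\mathcal D_b^\perp\|_F^2=1-(1-1/b)^2\le2/b$. By the triangle inequality, every $\mathcal D$ therefore satisfies
$$
\|\mathcal D\|_F\le\sqrt{2/b}\,\|\mathcal D\|_1+\|\mathcal D_b^\perp\|_*\le o(1)\,\nu(\mathcal D).
$$
Thus $\Psi$ is a convex function of $\mathcal C$ with Lipschitz constant $o(1)$. By (F3) and Chebyshev's inequality, $\Psi\le1/2$ w.h.p.

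On these two events, (11) gives
$$
L(\mathcal T+\mathcal D)-L(\mathcal T)\ge\beta\|\mathcal D\|_1-\nu(\mathcal D)
$$
for all $\mathcal D$. Take $\mathcal D=\mathcal X-\mathcal T_b$, and use $\mathcal D_b^\perp=\mathcal X_b^\perp$ and $L(\mathcal X)\ge L(\mathcal T+\mathcal D)-e_b$. ∎

### E. Proof of Theorem 2

Here $c$ and $C$ denote positive constants that depend only on $K,\rho,q,n_3$. In particular, they do not depend on $f$ or on the power of two $\Lambda\ge4$, which is a constant chosen at the end.

Let $b$ be the power of two in $(\sqrt n/2,\sqrt n]$, and put
$$
k=n/b,\qquad b'=b/\Lambda,\qquad \eta=c_0/(2\Lambda).
$$
Work on the event (7) and the event of Lemma 3 at width $b'$. Suppose that a global minimizer satisfies $\|\mathcal X-\mathcal T\|_F^2\le\eta n^{3/2}$.

*Step 1: preliminary estimates.* The slope $h(x)=f(x)/x$ is nonincreasing, and $f(s)\le f(x)+h(x)s$ for all $s\ge0$ and $x>0$. Hence a tensor $\mathcal H$ with at most $N$ nonzero singular values satisfies
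$$
F(\mathcal H)\le h(x)\big(Nx+\sqrt N\|\mathcal H\|_F\big). \tag{12}
$$
By (5), for each power of two $u\in[1,\Lambda]$,
$$
\|\mathcal X-\mathcal T_{b/u}\|_F^2\le Cn^{3/2}/u. \tag{13}
$$

Let $F_0$ be the contribution to $F(\mathcal X)$ from the first $k$ singular values of each slice. Then $F(\mathcal X_b)\le F_0$. Write $\mathcal T_b=\mathcal X_b-(\mathcal X-\mathcal T_b)_b$. Now (F2), (12), and (13) give
$$
F(\mathcal T_b)\le F_0+Cn\,h(b). \tag{14}
$$

Define the tail sum
$$
\Sigma=\sum_l\sum_{j>\Lambda k/2}\sigma_j(\bar{\mathbf X}^{(l)}).
$$
Lemma 1 with $j=\Lambda k$ gives
$$
r_0:=\operatorname{rank}_t(\mathcal X)\ge\Lambda k,\qquad \Sigma\ge c_0n/2. \tag{15}
$$
Apply the Eckart–Young theorem to (13) with $u=\Lambda/4$. It shows that every term of $\Sigma$ is at most $Cb'$. Since $h(Cb')\ge h(b')/C$ for $C\ge1$,
$$
F(\mathcal X)\ge F_0+c\,h(b')\Sigma. \tag{16}
$$

We have $\mathcal X_{b'}^\perp=(\mathcal X-\mathcal T_{b'})_{b'}^\perp$. By (13) with $u=\Lambda$ and the Cauchy–Schwarz inequality, the first $\Lambda k/2$ singular values of its slices sum to at most $Cn$. By (F1), the remaining ones sum to at most $\Sigma$. Lemma 3, (5), and (15) therefore give
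$$
L(\mathcal X)\ge L(\mathcal T)-C\sqrt n\,\Sigma. \tag{17}
$$

*Step 2: the penalty must be strong.* Choose any set $I$ of $r_0-k\ge r_0/2$ rows, and let $\mathcal Z=\mathcal T_b+\mathcal S_I/8$. Its tubal rank is at most $r_0$ and its entries lie in $[1/8,7/8]$, so it is feasible in both settings. By (5)–(7),
$$
L(\mathcal Z)\le L(\mathcal T)+Cn^{3/2}-c\,r_0n .
$$
By (F2), (12), (14), and $r_0\ge\sqrt n$,
$$
F(\mathcal Z)\le F(\mathcal X)+Cr_0\sqrt n\,h(b).
$$
The Eckart–Young theorem and (13) with $u=1$ give $\Sigma\le C\sqrt{r_0}\,n^{3/4}$. Optimality of $\mathcal X$ and (17) now imply
$$
c\,r_0n\le Cr_0\sqrt n\,h(b)+C\sqrt{r_0}\,n^{5/4}.
$$
Divide by $r_0\sqrt n$ and use $r_0\ge\Lambda\sqrt n$ to get $c\sqrt n\le Ch(b)+C\sqrt{n/\Lambda}$. For sufficiently large $\Lambda$,
$$
h(b)\ge c\sqrt n. \tag{18}
$$

*Step 3: the penalty must be nearly linear.* The tensor $\mathcal T_b$ is also feasible. Comparing it with $\mathcal X$ through (5), (14), (16), and (17) gives
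$$
c\,h(b')\Sigma\le C\sqrt n\,\Sigma+Cn\,h(b)+Cn^{3/2}.
$$
By (15) and (18),
$$
h(b')\le C\,h(b). \tag{19}
$$

*Step 4: case (b).* Once $b'\ge1$,
$$
\frac{h(b')}{h(b)}=\Big(\frac{b+\varepsilon}{b'+\varepsilon}\Big)^{1-p}\ge(\Lambda/2)^{1-p}.
$$
This contradicts (19) when $\Lambda$ is large enough in terms of $C$ and $p$.

*Step 5: case (a).* Put
$$
\mathcal Z=\mathcal X-\mathcal T_{b'}+\mathcal T_b,\qquad \mathcal H=\mathcal X-\mathcal T_{b'}-\mathcal X_{b'}^\perp .
$$
The tensor $\mathcal H$ is the orthogonal projection of $\mathcal X-\mathcal T_{b'}$ onto the tensors $\mathcal D$ with $\mathcal D_{b'}^\perp=0$. Its tubal rank is at most $2\Lambda k$. By (12) with $x=b'$, (13), and (19), we get $F(\mathcal H)\le Cn\,h(b)$.

In every slice, the row and column spaces of $\mathcal T_b$ and $\mathcal T_{b'}$ are orthogonal to those of $\mathcal X_{b'}^\perp$. Hence $F$ is additive on $\mathcal T_b+\mathcal X_{b'}^\perp$ and on $\mathcal T_{b'}+\mathcal X_{b'}^\perp$. By (F2),
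$$
F(\mathcal X)-F(\mathcal Z)\ge F(\mathcal T_{b'})-F(\mathcal T_b)-2F(\mathcal H).
$$

Since $\mathcal T_b=(\mathcal T_{b'})_b$, the singular values of each slice of $\mathcal T_b$ are at most those of $\mathcal T_{b'}$, and they vanish beyond index $k$. By (5), Lemma 1 applies to $\mathcal T_{b'}$ for all $j\le c_0\Lambda k/K$. Therefore
$$
F(\mathcal T_{b'})-F(\mathcal T_b)\ge\sum_{k<j\le c_0\Lambda k/K}f(c_0n/j)\ge c_0n\,h(b)(\log\Lambda-C).
$$
Finally, (5) and (18) give $L(\mathcal Z)-L(\mathcal X)\le Cn^{3/2}\le Cn\,h(b)$. The objective at $\mathcal X$ thus exceeds that at $\mathcal Z$ by at least $n\,h(b)(c_0\log\Lambda-C)$. This is positive for large $\Lambda$, a contradiction. ∎

### F. Proofs of the Remaining Results

*Proof of Theorem 3.* Let $b$ be the power of two in $[4\chi\omega/\beta,\ 8\chi\omega/\beta)$, and put $\mathcal D=\mathcal X-\mathcal T_b$.

Let $\boldsymbol\Phi$ be the DCT matrix. After block averaging, a single unit entry in channel $i$ has nuclear norm $|[\boldsymbol\Phi]_{li}|/b$ in slice $l$. The sum over $l$ is at most $\sqrt{n_3}/b$, and the term $l=1$ equals $1/(\sqrt{n_3}\,b)$. If the channels of $\mathcal T$ are identical, only the first slice of $\mathcal T_b$ is nonzero. In both cases, the triangle inequality gives
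$$
\|\mathcal X_b\|_*\ge\|\mathcal T_b\|_*-\chi\|\mathcal D\|_1/b .
$$
By (F1), $\|\mathcal X\|_*\ge\|\mathcal X_b\|_*+\|\mathcal X_b^\perp\|_*$. The tensor $\mathcal T_b$ is feasible, and $L(\mathcal T_b)\le L(\mathcal T)+e_b$. Hence Lemma 3 gives
$$
0\ge J(\mathcal X)-J(\mathcal T_b)\ge\Big(\frac\beta2-\frac{\omega\chi}b\Big)\|\mathcal D\|_1-2e_b\ge\frac\beta4\|\mathcal D\|_1-2e_b .
$$
Thus $\|\mathcal X-\mathcal T\|_1\le9e_b/\beta$, and (5) gives the stated bound.

Clipping increases no entrywise error. Inside $[0,1]$, each squared error is at most the corresponding absolute error. ∎

*Proof of Corollary 1.* The first part is Theorem 2(b) with $r=n$ and $\mathbb F$ equal to the range of the generator.

In the second part, the range contains $\mathcal T_b$, and each of its elements has $\mathcal X_b^\perp=0$. For a minimizer, Lemma 3 gives $\frac\beta2\|\mathcal X-\mathcal T_b\|_1\le2e_b$. Hence $\|\mathcal X-\mathcal T\|_1\le5e_b/\beta$, and (5) applies. ∎

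*Proof of Proposition 1.* The nonzero singular values of $\mathbf T'$ are $b$ times those of $\frac14\mathbf 1\mathbf 1^T+\frac12\mathbf U_r$. The symmetric part of this matrix is $\frac12\mathbf 1\mathbf 1^T+\frac14\mathbf I$. Hence $\mathbf T'$ has rank $r$, and $\sigma_r(\mathbf T')\ge b/4>1$ for large $n$.

Fix such an $n$. Let $\mathbf X=\mathbf T'+\mathbf D$ have rank at most $r$, with $\mathbf D$ small. The block $\mathbf X_b$ is invertible on the range of $\mathbf P_b$, so its Schur complement vanishes:
$$
\mathbf X_b^\perp=\mathbf Q_b\mathbf D\,\mathbf X_b^{+}\,\mathbf D\mathbf Q_b ,
$$
where $+$ denotes the pseudoinverse. Thus $\|\mathbf X_b^\perp\|_*=O(\|\mathbf D\|_1^2)$ as $\mathbf D\to\mathbf 0$.

The function (4) is $\lambda$-Lipschitz on $[1,\infty)$, and $\|\mathbf D_b\|_*\le\|\mathbf D\|_1/b$. By (F1),
$$
F(\mathbf X)\ge F(\mathbf X_b)\ge F(\mathbf T')-\lambda\|\mathbf D\|_1/b .
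$$
Lemma 3, applied with true image $\mathbf T'$ and $e_b=0$, shows that the objective increases by at least $\frac\beta4\|\mathbf D\|_1-O(\|\mathbf D\|_1^2)$. So $\mathbf T'$ is a strict local minimizer.

For the global statement, let $\mathbf T$ be the diagonal $2$-cartoon, observed with the same mask, signs, and amplitudes. Since $\|\mathbf T-\mathbf T'\|_1\le nb$, the two losses differ by at most $nb$ everywhere. A global minimizer for the staircase is therefore within $2nb<E$ of optimal for $\mathbf T$. By Theorem 1, its $\ell_1$ distance from $\mathbf T'$ is at least $E-nb=\Omega(n^{3/2})$. ∎
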